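\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Zeros and Lyapunov exponents]{Characteristic polynomials of products of inhomogeneous random matrices: zeros and Lyapunov exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Averages of characteristic polynomials, products of random matrices, variance profiles, Lyapunov exponents, triangle law, universality.}

\begin{abstract}
We consider products of independent real or complex $N\times N$ matrices with independent entries, arbitrary means, and arbitrary variances not exceeding $\epsilon$. The standardised entries are assumed to have a bounded moment of order $2+\delta$ and a H\"older continuous distribution. The average characteristic polynomial of the hermitised product has non-negative zeros, which depend on the means and variances alone. We prove that these zeros determine the growth rates $e^{\mu_j}$, where $\mu_j$ are the Lyapunov exponents, up to an error that vanishes with $\epsilon$, uniformly in $N$. This holds for the $k$th largest exponent, $k$ fixed, if the operator norm of a factor has a bounded $2k$th moment. It holds for the empirical distribution of all exponents if the normalised Hilbert-Schmidt norm is bounded in mean square. For centred entries with any doubly stochastic variance profile, including periodic band matrices of arbitrarily slowly growing width, every growth rate follows the triangle law up to a power of $\epsilon$. Under the Hilbert-Schmidt bound, the average of two conjugate characteristic polynomials likewise determines the global distribution of the complex eigenvalues.
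\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction and Main Results}

Lyapunov exponents of random matrix products are averages of logarithms, and they can rarely be computed. The classical exception is the product of Ginibre matrices, where rotational invariance leads to closed formulas \cite{Newman,Forrester}. The average characteristic polynomial is a much simpler object. Akemann, G\"otze and Neuschel \cite{AGN} showed that for products of matrices with independent centred entries of equal variance it is the same as in the Gaussian case, at every finite size. They also determined its zeros for a large number of factors. After rescaling, the $j$th smallest zero matches the $j$th smallest Gaussian Lyapunov exponent up to $\mathcal O(1/j)$, which led them to suggest that the exponents are universal.

This agreement was found by comparing two explicit formulas, and it raises a general question. Do the zeros of the average characteristic polynomial locate the Lyapunov exponents also when there is no solvable ensemble to compare with? This is the situation for band matrices, for matrices supported on a graph, and for deterministic linear dynamics perturbed by noise, even if all entries are Gaussian. We will show that the answer is positive, both for the largest exponents and for the spectrum as a whole. Apart from norm bounds and regularity of the entries, the only requirement is that each single entry has a small variance.

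For centred i.i.d. entries the limiting distribution of the exponents is given by the triangle law \cite{Newman,IN}. A non-asymptotic version is due to Hanin and Jiang \cite{HJ}, see also \cite{Nguyen} for individual exponents and \cite{Kargin} for free factors. In fixed dimension, the stability of Lyapunov exponents under small absolutely continuous perturbations was proved in \cite{LY}. For a single matrix with a variance profile, the comparison between a squared determinant and its average underlies the estimation of permanents \cite{Barvinok,RZ}. The circular law for band matrices of slowly growing width was established by Han \cite{Han1,Han2}. The work closest to ours is that of Han and Song \cite{HS}. For one centred matrix $X$ with a variance profile whose largest entry vanishes, they approximate $\log|\det(z-X)|^2$ by the logarithm of its average, which is a permanent. In particular they obtain the circular law for all such doubly stochastic profiles. Our setting differs in two respects. For general means the average is no longer a permanent. Moreover, the largest exponents cannot be seen in an estimate of a log-determinant up to $o(N)$.

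Let $X_1,\ldots,X_M$ be matrices of size $N\times N$ with entries
\begin{equation}\label{model}
x^{(m)}_{ij}=a^{(m)}_{ij}+\sigma^{(m)}_{ij}\xi^{(m)}_{ij},\qquad a^{(m)}_{ij}\in\C,\qquad 0\le\sigma^{(m)}_{ij}\le\sqrt\epsilon,
\end{equation}
where $0<\epsilon\le 1/100$. We write $A_m=\E X_m$, and $S_m$ for the matrix of variances. The real or complex random variables $\xi^{(m)}_{ij}$ are independent. We assume that for some $\delta\in(0,1]$ and $\kappa\ge1$ each of them satisfies
\begin{equation}\label{entries}
\begin{gathered}
\E\xi=0,\qquad \E|\xi|^2=1,\qquad \E|\xi|^{2+\delta}\le\kappa,\\
\sup_{w\in\C}\Prob(|\xi-w|\le t)\le\kappa t^{\delta}\quad\text{for all }t>0 .
\end{gathered}
\end{equation}
A bounded density on the line or in the plane is sufficient for the last condition. Throughout, $C$ and $c$ denote positive constants which depend only on $\delta$, $\kappa$ and on parameters shown as subscripts. In particular, they never depend on $M$, $N$, the means or the variances.

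Put $Y=X_1\cdots X_M$, let $\lambda_1\ge\ldots\ge\lambda_N$ be the eigenvalues of $Y^*Y$, and write
\begin{equation}\label{acp}
\E\det[xI_N-Y^*Y]=\prod_{j=1}^N(x-z_j).
\end{equation}

\begin{prop}\label{real}
The zeros in \eqref{acp} depend only on the $A_m$ and $S_m$, and they are real and non-negative, say $z_1\ge\ldots\ge z_N$. If the factors are identically distributed, then the limits $\nu_j=\lim_{M\to\infty}\frac1{2M}\log z_j$ exist in $[-\infty,\infty)$. Moreover, $\exp(2\nu_1+\ldots+2\nu_r)$ is the spectral radius of the linear map
\[
\mathcal T_r(Q)=\E\big[(\wedge^rX_1)^*\,Q\,(\wedge^rX_1)\big].
\]
\end{prop}

Note that our ordering is opposite to that of \cite{AGN}. We will compare
\[
\mu_j^{(M)}=\frac1{2M}\log\lambda_j\qquad\text{and}\qquad\nu_j^{(M)}=\frac1{2M}\log z_j .
\]
For identically distributed factors $\mu_j^{(M)}$ converges almost surely to the Lyapunov exponent $\mu_j\in[-\infty,\infty)$, by \cite{FK} applied to exterior powers. In this case we also allow $M=\infty$, meaning $\mu_j^{(\infty)}=\mu_j$, $\nu_j^{(\infty)}=\nu_j$ and $1/M=0$. The errors are expressed through
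\[
\omega(\epsilon)=\frac{(\log\log(1/\epsilon))^2}{\log(1/\epsilon)} .
\]

\begin{theorem}\label{edge}
Assume \eqref{model} and \eqref{entries}. Let $k\le N$ and $M\le\infty$, and suppose that the operator norms satisfy $\E\|X_m\|^{2k}\le1$ for all $m$. If $\nu_k^{(M)}>-\infty$, then
\begin{equation}\label{edgebound}
\E\big|\mu_k^{(M)}-\nu_k^{(M)}\big|\le C_k\left(\omega(\epsilon)\big(1+|\nu_k^{(M)}|\big)+\frac{\log(2N)}{M}\right).
\end{equation}
If $\nu_k^{(M)}=-\infty$, then $\mu_k^{(M)}=-\infty$ almost surely.
\end{theorem}

\begin{theorem}\label{bulk}
Assume \eqref{model} and \eqref{entries}. Let $M\le\infty$, and suppose that $\E\|X_m\|_{\HS}^2\le N$ for all $m$. Then
\begin{equation}\label{bulkbound}
\frac1N\sum_{j=1}^N\E\left|e^{\mu_j^{(M)}}-e^{\nu_j^{(M)}}\right|\le C\left(\omega(\epsilon)+\frac1M\right)^{1/3}.
\end{equation}
\end{theorem}

For $M=\infty$ neither estimate contains the dimension. As $\mu_k,\nu_k\le0$ in Theorem \ref{edge}, it gives $|e^{\mu_k}-e^{\nu_k}|\le C_k\,\omega(\epsilon)$. Thus two ensembles with the same means and variances have the same Lyapunov exponents, within the stated errors. No lower bound on the variances, no irreducibility, and no relation between $\epsilon$ and $N$ is required. The noise need not be weak either, because the variances in a row may add up to a quantity of order one. By scaling, the norm bounds can be replaced by any other constants.

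The case $k=1$ states that the almost sure and the mean square growth rate asymptotically coincide, cf. \cite{CN} for the role of these rates in the stability of large linear systems. For example, take $X_m=A+\sigma N^{-1/2}\Xi_m$ with a fixed $\sigma>0$, an arbitrary matrix $A$ with $\|A\|\le1$, and i.i.d. sub-Gaussian entries in $\Xi_m$ satisfying \eqref{entries}. Let $\rho>0$ be the unique solution of
\[
\frac{\sigma^2}{N}\sum_{n=0}^\infty\frac{\|A^n\|_{\HS}^2}{\rho^{\,n+1}}=1 .
\]
Then $\sum_n\rho^{-n-1}(A^*)^nA^n$ is a positive definite eigenvector of $\mathcal T_1$ with eigenvalue $\rho$. Hence $\mu_1=\frac12\log\rho+\mathcal O(\omega(1/N))$ as $N\to\infty$, uniformly in $A$.

The rate in Theorem \ref{edge} is optimal up to the iterated logarithms. To see this, replace one entry $1$ of a cyclic permutation matrix by $\sqrt\epsilon\,\xi$, with $\xi$ uniform on $[-\sqrt3,\sqrt3]$. Then $Y^*Y$ is diagonal with independent entries, and for all $j$
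\[
\nu_j=\frac{\log\epsilon}{2N},\qquad \mu_j=\nu_j-\frac{2-\log3}{2N}.
\]
For $N=\lceil\log(1/\epsilon)\rceil$ the difference is of order $1/\log(1/\epsilon)$. Some continuity of the entries is also necessary: if $X_1=0$ with positive probability, then $\mu_1=-\infty$.

Next we return to the explicit positions of the zeros found in \cite{AGN}. They describe the Lyapunov spectrum for every doubly stochastic variance profile.

\begin{theorem}\label{triangle}
Assume \eqref{model} and \eqref{entries}. Let the factors be identically distributed and centred, and let their matrix of variances be doubly stochastic. Then
\[
\max_{1\le j\le N}\left|e^{2\mu_j}-\Big(1-\frac jN\Big)\right|\le C\epsilon^{c}.
\]
\end{theorem}

For instance, one may put entries of variance $1/W$ on the directed edges of any $W$-regular graph. The error is then at most $CW^{-c}$, whatever the size and geometry of the graph. A version without rate for the empirical distribution may also be accessible by applying \cite{HS} to a block cyclic matrix. We do not optimise $c$, and for constant variances the rate in \cite{HJ} is better.

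The second average computed in \cite{AGN}, that of two conjugate characteristic polynomials, plays the same role for the complex eigenvalues. For finite $M$ let $\mathsf L$ be the uniform distribution on the $MN$ zeros of $w\mapsto\det[w^MI_N-Y]$, that is, on the $M$th roots of the eigenvalues of $Y$. With $\Delta$ the Laplacian in $w$, put
\[
\overline{\mathsf L}=\frac1{4\pi MN}\,\Delta\log\E\left|\det[w^MI_N-Y]\right|^2 .
\]

\begin{theorem}\label{complex}
Under the assumptions of Theorem \ref{bulk}, with $M<\infty$, $\overline{\mathsf L}$ is a probability measure depending only on the $A_m$ and $S_m$. For every $C^2$ function $f$ supported in the disc $|w|\le\varrho$,
\[
\E\left|\int f\,d\mathsf L-\int f\,d\overline{\mathsf L}\right|\le C_\varrho\,\|\Delta f\|_\infty\left(\omega(\epsilon)+\frac1{MN}\right).
\]
\end{theorem}

For $M=1$, universality of the eigenvalue distribution is known for arbitrary means with constant variances \cite{TV}, and for arbitrary variances with zero means \cite{HS}. Both works treat i.i.d. variables $\xi$ under weaker moment and continuity conditions than \eqref{entries}.

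All four theorems follow from one inequality, which does not involve matrices. Let $\mathcal I$ be a finite set. A \emph{multi-affine polynomial} is a map $\Phi(\zeta)=\sum_{I\subset\mathcal I}c_I\zeta^I$ on $\C^{\mathcal I}$, where $\zeta^I=\prod_{i\in I}\zeta_i$ and the coefficients $c_I$ belong to a finite-dimensional complex Hilbert space. We denote the Euclidean norm on $\C^{\mathcal I}$ by $|\cdot|$.

\begin{theorem}\label{master}
Let $\xi=(\xi_i)_{i\in\mathcal I}$ be independent and satisfy \eqref{entries}. Let $\mathcal I$ be partitioned into $n$ groups, and let $\Phi\not\equiv0$ be multi-affine and of degree at most $k$ in the variables of each group. Put $d=nk$ and $F=\|\Phi\|^2$. For $R\ge100$ define
\[
F^+(\zeta)=\max_{|b|^2\le Rd}F(\zeta+b),\qquad \Gamma=\log\frac{\E F^+(\xi)}{\E F(\xi)} .
\]
Then
\begin{align}
0\le\log\E F(\xi)-\E\log F(\xi)&\le C_k\,\omega(1/R)\,(d+\Gamma),\label{master1}\\
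\log\E F(\xi)-\E\log F(\xi)&\le C_k\,d\left(\frac1R+\frac\Gamma d\right)^{c_k}.\label{master2}
\end{align}
\end{theorem}

The mechanism is as follows. If the average of $F$ exceeds its typical value by a factor exponential in $d$, then a shift of the variables of length $\sqrt d$ increases a suitable partial average by such a factor. By subharmonicity this gain accumulates over all scales up to $\sqrt{Rd}$, so $\Gamma$ must be large. For matrix products we take $R=1/\epsilon$. The shifts then perturb the factors by a bounded amount on average, and elementary norm inequalities bound $\Gamma$.

The constant $C_k$ that we obtain grows rapidly with $k$. Outside the setting of Theorem \ref{triangle} we therefore do not locate individual exponents whose index is large compared to $1/\epsilon$, and we make no claim about fluctuations or local statistics.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
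\section{Typical and average size of multi-affine polynomials:\\ Proof of Theorem \ref{master}}

In this section all constants may depend on $k$. Inner products are linear in the first argument. For independent centred variables of unit variance the monomials $\xi^I$ are orthonormal, so that
\begin{equation}\label{parseval}
\E\Big\|\sum_Ic_I\xi^I\Big\|^2=\sum_I\|c_I\|^2 .
\end{equation}
This is the identity behind the finite-$N$ results of \cite{AGN}. We will use it after conditioning on some of the variables.

We begin with a small ball estimate that does not depend on the number of variables. Much sharper bounds are known for Gaussian variables \cite{CW}. The decoupling step in the proof is taken from \cite{CTV}.

\begin{lemma}\label{smallball}
Let $\Psi$ be multi-affine of total degree at most $k$, with $\E\|\Psi(\xi)\|^2=1$. Then $\Prob(\|\Psi(\xi)\|\le t)\le Ct^c$ for all $t>0$.
\end{lemma}

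\begin{proof}
It is enough to consider $t\le1/4$. We first note that a bound for scalar polynomials, with $c\le1$, extends to vector valued polynomials built from the same monomials. Let $g$ be an independent standard complex Gaussian vector, and put $\psi=\langle\Psi(\xi),g\rangle$ and $V=\E[|\psi|^2\,|\,g]$. Given $\xi$, the variable $|\psi|^2$ is exponential with mean $\|\Psi(\xi)\|^2$. Moreover, $V$ is a convex combination of standard exponential variables, so $\E V^{-c/2}\le\sqrt\pi$ by Jensen's inequality. Hence
\[
(1-e^{-1})\,\Prob(\|\Psi\|\le t)\le\Prob(|\psi|\le t)\le Ct^c\,\E V^{-c/2}\le C\sqrt\pi\,t^c .
\]

Now let $\Psi=\sum_ic_i\xi_i$ be scalar and linear. If some $|c_i|\ge\sqrt t$, we condition on the other variables and get the bound $\kappa t^{\delta/2}$ from \eqref{entries}. Otherwise we consider the real or the imaginary part of $\Psi$, whichever has variance at least $1/2$. By the Berry-Esseen inequality its distribution function is within $C\sum_i|c_i|^{2+\delta}\le Ct^{\delta/2}$ of a Gaussian one. This proves the lemma for linear forms.

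Next let $\Psi$ be linear in each of $k$ disjoint sets of variables, and let $Q_j$ be the conditional expectation of $\|\Psi\|^2$ given the first $j$ sets. Given the first $j-1$ sets, $Q_j$ is the squared norm of a vector valued linear form, with mean $Q_{j-1}$. If $Q_k\le t^2$, there is a first $j$ with $Q_j\le t^{2/k}Q_{j-1}$, and then $Q_{j-1}>0$. A union bound proves the lemma for such multilinear forms.

For a general scalar $\Psi$ we use induction on $k$, the case $k=0$ being trivial. Write $\Psi=\Psi_0+\Psi_1$, where $\Psi_1$ is the homogeneous part of degree $k$, and put $v^2=\E|\Psi_1|^2$. If $v\le\sqrt t$, then Chebyshev's inequality and the induction hypothesis give
\[
\Prob(|\Psi|\le t)\le\Prob(|\Psi_1|>t^{1/4})+\Prob(|\Psi_0|\le2t^{1/4})\le Ct^c .
\]
Suppose $v>\sqrt t$. Split the variables into $k$ sets, and let $T$ be the sum of those terms of $\Psi$ that contain one variable from each set. Averaging over a random splitting shows that we can arrange $\E|T|^2\ge k^{-k}v^2$. Let $\xi^0,\xi^1$ be independent copies of $\xi$. For $u\in\{0,1\}^k$ let $\xi^u$ agree with $\xi^{u_j}$ on the $j$th set. Then $\sum_u(-1)^{u_1+\ldots+u_k}\Psi(\xi^u)=T(\xi^0-\xi^1)$. Applying the Cauchy-Schwarz inequality once for each set, we obtain
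\[
\Prob(|\Psi|\le t)^{2^k}\le\Prob\big(|\Psi(\xi^u)|\le t\text{ for all }u\big)\le\Prob\big(|T(\xi^0-\xi^1)|\le2^kt\big).
\]
The variables $(\xi_i^0-\xi_i^1)/\sqrt2$ satisfy \eqref{entries} with $3\kappa$ in place of $\kappa$. By the multilinear case the right-hand side is at most $C(t/v)^c\le Ct^{c/2}$.
\end{proof}

We interpolate between $\log\E F$ and $\E\log F$ by revealing the variables in random order, in the spirit of the localisation schemes of \cite{CE}. For $H\subset\mathcal I$ let $F_H$ be the average of $F(\xi)$ over the variables $\xi_i$, $i\in H$. By \eqref{parseval} it is the squared norm of a multi-affine polynomial in the remaining variables. Lemma \ref{smallball}, with degree $d$, shows that $F_H>0$ almost surely and that $\log F_H$ is integrable. Now let $H$ be a random set, independent of $\xi$, which contains each index independently with probability $s$, and put
\[
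\phi(s)=\E\log F_H,\qquad 0\le s\le1 .
\]
This is a polynomial in $s$, with $\phi(0)=\E\log F$ and $\phi(1)=\log\E F$. Its behaviour near $s=0$ follows from a variant of the row by row argument in \cite{Barvinok}.

\begin{lemma}\label{endpoint}
We have $\phi(s)-\phi(0)\le Cds^c$ for $0\le s\le1$.
\end{lemma}

\begin{proof}
Let $H_g$ be the intersection of $H$ with the first $g$ groups. It suffices to show that $\E\log(F_{H_g}/F_{H_{g-1}})\le Cs^c$ for $g=1,\ldots,n$.

Condition on $H_{g-1}$ and on the variables outside the $g$th group. Then $F_{H_{g-1}}=\|\Psi\|^2$, where $\Psi$ is multi-affine of degree at most $k$ in the variables of that group. We may normalise $\E\|\Psi\|^2=1$. Let $\Psi'$ be the sum of the terms of $\Psi$ which contain a variable from $H_g\setminus H_{g-1}$, and let $\E'$ denote the average over these variables. Each term belongs to $\Psi'$ with probability at most $ks$, so $\E\|\Psi'\|^2\le ks$. Furthermore,
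\[
F_{H_g}=\|\Psi-\Psi'\|^2+\E'\|\Psi'\|^2\le(\|\Psi\|+D)^2,\qquad D=\|\Psi'\|+(\E'\|\Psi'\|^2)^{1/2},
\]
and $\E D^2\le4ks$. By Lemma \ref{smallball} there is a constant $a\in(0,1]$ with $\E\|\Psi\|^{-2a}\le C$. Using $\log(1+x)\le x^a/a$ we find
\[
\E\log\frac{F_{H_g}}{F_{H_{g-1}}}\le\frac2a\,\big(\E D^{2a}\big)^{1/2}\big(\E\|\Psi\|^{-2a}\big)^{1/2}\le Cs^{a/2}.\qedhere
\]
\end{proof}

The next lemma bounds the loss caused by revealing one variable.

\begin{lemma}\label{onestep}
Let $w_0,w_1$ be vectors with $\|w_0\|^2+\|w_1\|^2=1$, and put $p=\|w_1\|^2$ and $\beta=\langle w_1,w_0\rangle$. If $\xi$ satisfies \eqref{entries}, then
\[
-\E\log\|w_0+\xi w_1\|^2\le C\big(|\beta|^2+p^{1+\delta/2}\big).
\]
\end{lemma}

\begin{proof}
Write $\|w_0+\xi w_1\|^2=1+U$, where $U=U_1+U_2$, $U_1=2\operatorname{Re}(\beta\xi)$ and $U_2=p(|\xi|^2-1)$. By Lemma \ref{smallball} each moment of the negative part of $\log(1+U)$ is bounded by a constant. This settles the case $p>1/4$.

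Let $p\le1/4$. Since $\E U=0$, we have to estimate $\E[U-\log(1+U)]$. For $U\ge-1/2$ we have
\[
U-\log(1+U)\le\min(U^2,|U|)\le4U_1^2+4|U_2|^{1+\delta/2},
\]
and the expectation of the right-hand side has the required size. The event $U<-1/2$ implies $U_1<-1/4$, so it has probability at most $C|\beta|^{2+\delta}$. By H\"older's inequality with exponent $1+\delta/2$ it contributes at most $C|\beta|^2$.
\end{proof}

The main step is to bound the sum of these losses over all variables.

\begin{lemma}\label{key}
Let $\Psi=\sum_Ic_I\zeta^I$ be multi-affine of total degree at most $d$, with $\sum_I\|c_I\|^2=1$. Put
\[
p_i=\sum_{I\ni i}\|c_I\|^2,\qquad\beta_i=\sum_{I\not\ni i}\langle c_{I\cup\{i\}},c_I\rangle,\qquad Z(b)=\E\|\Psi(\xi+b)\|^2,
\]
and $G=\log\max_{|b|^2\le Rd}Z(b)\ge0$. Then for $R^{-1/2}\le\theta\le1/2$
\[
\sum_i|\beta_i|^2\le2\theta d+\frac{2\log(1/\theta)}{\log R}\,G,\qquad
\sum_ip_i^{1+\delta/2}\le\theta^{\delta/2}d+\frac{2G}{\log R}.
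\]
\end{lemma}

\begin{proof}
We have $\sum_ip_i\le d$ and $|\beta_i|^2\le p_i$. Take $b_i=\overline{\beta_i}$, so that $|b|^2\le d$. By \eqref{parseval} the function $Z$ does not depend on the distribution of $\xi$, and we may compute it with standard complex Gaussian variables. Shifting the Gaussian density gives
\[
Z(b)=\E\Big[\|\Psi(\xi)\|^2\exp\Big(2\operatorname{Re}\sum_i\overline{b_i}\xi_i-|b|^2\Big)\Big].
\]
Under the probability measure with density $\|\Psi(\xi)\|^2$ the mean of $\xi_i$ is $\overline{\beta_i}=b_i$. Jensen's inequality therefore yields
\begin{equation}\label{gain}
\log Z(b)\ge|b|^2 .
\end{equation}

Equip the multi-affine polynomials of degree at most $d$ with the norm $\|\cdot\|_2$ given by \eqref{parseval}. On this space the operator $\partial_b=\sum_ib_i\partial_i$ satisfies
\[
\|\partial_bP\|_2^2\le|b|^2\sum_i\|\partial_iP\|_2^2\le d^2\|P\|_2^2 .
\]
For $w\in\C$ it follows that $Z(wb)=\|e^{w\partial_b}\Psi\|_2^2\le e^{2|w|d}$. The function $u(w)=\log Z(wb)$ is subharmonic, as $Z(wb)$ is a sum of squared moduli of polynomials in $w$. We have $u\le2\theta d$ on the circle $|w|=\theta$ and $u\le G$ on the circle $|w|=\sqrt R$. The maximum principle in the annulus between them gives
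\[
u(1)\le2\theta d+\frac{\log(1/\theta)}{\log(\sqrt R/\theta)}\,G .
\]
Together with \eqref{gain} this proves the first inequality.

For the second one let $J=\{i:p_i>\theta\}$, which has at most $d/\theta$ elements. Choose $b_i=\pm\sqrt{\theta R}$ with independent symmetric signs for $i\in J$, and $b_i=0$ otherwise. Then $|b|^2\le Rd$. The variables $\xi_i+b_i$ are independent and centred, with variance $1+\theta R$ for $i\in J$. Averaging over the signs and using Jensen's inequality, we get
\[
e^G\ge\sum_I\|c_I\|^2(1+\theta R)^{|I\cap J|}\ge(1+\theta R)^{\sum_{i\in J}p_i}.
\]
Since $\theta R\ge\sqrt R$, this shows $\sum_{i\in J}p_i\le2G/\log R$. The indices outside $J$ contribute at most $\theta^{\delta/2}d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{master}]
The lower bound is Jensen's inequality. Differentiating the distribution of $H$ with respect to $s$ gives the Margulis-Russo formula
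\[
s\phi'(s)=\E\sum_{i\in H}\big(\log F_H-\log F_{H\setminus\{i\}}\big).
\]
Condition on $H$ and on the variables outside $H$, and let $\Psi=\Phi/\sqrt{F_H}$, regarded as a polynomial in the variables of $H$. With the notation of Lemma \ref{key} we have $F_{H\setminus\{i\}}/F_H=\|w_0+\xi_iw_1\|^2$, where $w_0=(c_I)_{I\not\ni i}$ and $w_1=(c_{I\cup\{i\}})_{I\not\ni i}$. Thus Lemma \ref{onestep} applies with $p=p_i$ and $\beta=\beta_i$. The quantity $F_He^G$ is bounded by the conditional expectation of $F^+(\xi)$. Writing $D(s)=\phi(1)-\phi(s)$, we therefore have
\[
\E G\le\log\E F^+-\phi(s)=\Gamma+D(s).
\]
Put $h=\log(1/\theta)/\log R$. Lemmas \ref{onestep} and \ref{key} give
\[
-sD'(s)\le C_0\big(\theta^{\delta/2}d+h\Gamma+hD(s)\big),\qquad D(1)=0,
\]
with a constant $C_0$. We integrate this by Gronwall's lemma in the variable $\log(1/s)$ and add the bound of Lemma \ref{endpoint}. For $0<s\le1$ and $R^{-1/2}\le\theta\le1/2$ the result is
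\begin{equation}\label{gronwall}
D(0)\le Cds^c+C_0\log(1/s)\,s^{-C_0h}\big(\theta^{\delta/2}d+h\Gamma\big).
\end{equation}

The choice $s=1$ gives $D(0)\le Cd$. This proves \eqref{master1} for bounded $R$. For large $R$ we choose $s^c=\theta^{\delta/2}=1/\log R$. Then $h\log(1/s)\le C\omega(1/R)\le C$, and \eqref{master1} follows.

Finally, take $\theta=R^{-1/2}$ and put $\eta=R^{-\delta/4}+\Gamma/d$. Then \eqref{gronwall} gives $D(0)\le Cd(s^c+s^{-C_1}\eta)$ with a constant $C_1$. The choice $s=\min(1,\eta^{1/(c+C_1)})$ leads to $D(0)\le Cd\,\eta^{c/(c+C_1)}$ when $\eta\le1$. Together with $D(0)\le Cd$ this implies \eqref{master2}.
\end{proof}

The positive part of $\log(F/\E F)$ has expectation at most one. Hence \eqref{master1} also gives
\begin{equation}\label{L1}
\E\big|\log F-\log\E F\big|\le C_k\,\omega(1/R)(d+\Gamma)+2 .
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
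\section{Zeros and spectra of products: Proof of Proposition \ref{real}\\ and Theorems \ref{edge}, \ref{bulk} and \ref{complex}}

For $K,L\subset\{1,\ldots,N\}$ of equal size, $X_{K,L}$ denotes the sub-matrix with rows $K$ and columns $L$. Let $e_r$ be the $r$th elementary symmetric function. The Cauchy-Binet formula gives
\begin{equation}\label{CB}
\begin{gathered}
e_r(\lambda)=\|\wedge^rY\|_{\HS}^2=\sum_{|K_0|=|K_M|=r}|\det Y_{K_0,K_M}|^2,\\
\det Y_{K_0,K_M}=\sum_{K_1,\ldots,K_{M-1}}\ \prod_{m=1}^M\det(X_m)_{K_{m-1},K_m}.
\end{gathered}
\end{equation}
Thus $\wedge^rY$ is a multi-affine polynomial in the $\xi_{ij}^{(m)}$. It has degree at most $r$ in each factor and degree at most one in each row of each factor. We have $e_r(z)=\E e_r(\lambda)$ and
\begin{equation}\label{top}
\lambda_1\cdots\lambda_r\le e_r(\lambda)\le N^r\lambda_1\cdots\lambda_r .
\end{equation}
The same inequalities hold for the $z_j$ once these are known to be non-negative. A shift $b$ of the variables with $|b|^2\le Rd$ replaces $X_m$ by $X_m+B_m$, where
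\begin{equation}\label{shift}
\sum_{m=1}^M\|B_m\|_{\HS}^2\le\epsilon Rd .
\end{equation}

\begin{proof}[Proof of Proposition \ref{real}]
By \eqref{parseval} and \eqref{CB} the coefficients of \eqref{acp} depend only on the means and variances. To locate the zeros we use the standard method of stable polynomials, cf. \cite{HL,MSS}. A polynomial is stable if it does not vanish when all its variables lie in the open upper half plane. A partial derivative of a stable polynomial $P$ is stable or zero, and $\operatorname{Im}(\partial_aP/P)\le0$ at such points.

If $P$ is multi-affine and stable, and $a\ne b$, then $(1-\sigma^2\partial_a\partial_b)P$ is stable as well. Indeed, we may assume $\partial_aP\not\equiv0$. Then
\[
P(t)-\sigma^2\partial_a\partial_bP(t)=P(t_1,\ldots,t_a+\zeta,\ldots),\qquad\zeta=-\sigma^2\frac{\partial_b\partial_aP(t)}{\partial_aP(t)},
\]
and $\operatorname{Im}\zeta\ge0$.

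Let $\mathcal L$ be the block matrix with diagonal blocks $X_1,\ldots,X_M$, blocks $-I_N$ directly below the diagonal, and zeros elsewhere. Consider
\[
P_{\mathcal L}(t)=\det\left[\operatorname{diag}(t_1,\ldots,t_{2MN})+\begin{pmatrix}0&\mathcal L\\ \mathcal L^*&0\end{pmatrix}\right],
\]
which is stable because the second matrix is Hermitian. If an entry $x$ occupies the position $(a,b)$, then $P_{\mathcal L}$ is affine in each of $x$ and $\bar x$, and the coefficient of $|x|^2$ is $-\partial_a\partial_bP_{\mathcal L}$. Averaging over $x$ thus amounts to replacing it by its mean and applying $1-\operatorname{Var}(x)\partial_a\partial_b$. Consequently $\E P_{\mathcal L}$ is stable.

Set $t_a=w$ for the first block of rows and the last block of columns of $\mathcal L$, and $t_a=0$ otherwise. Deleting these rows and columns from $\mathcal L$ leaves a triangular matrix of determinant $\pm1$, whose Schur complement in $\mathcal L$ is $Y$. Hence $P_{\mathcal L}$ becomes $\pm\det[w^2I_N-Y^*Y]$, with a sign depending only on $M$ and $N$. By Hurwitz' theorem the average does not vanish for $\operatorname{Im}w>0$. So all $z_j$ lie in $[0,\infty)$.

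For identically distributed factors we have $e_r(z)=\tr\mathcal T_r^M(I)$. The map $\mathcal T_r^M$ is completely positive, so its norm equals $\|\mathcal T_r^M(I)\|$. By Gelfand's formula and \eqref{top}, $(z_1\cdots z_r)^{1/M}$ converges to the spectral radius of $\mathcal T_r$. Taking quotients gives the convergence of $z_r^{1/M}$ up to the first $r$ for which this radius is zero. For all larger $r$ the limit is zero by monotonicity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{edge}]
Let $M<\infty$. If $z_k=0$, then $\E e_k(\lambda)=0$ and $\lambda_k=0$ almost surely. So let $z_k>0$, and fix $r\le k$. We apply Theorem \ref{master} to $\Phi=\wedge^rY$, with the $M$ factors as groups, $d=Mr$ and $R=1/\epsilon$. For the shifted factors,
\[
F(\xi+b)\le N^r\prod_{m=1}^M(1+\|X_m\|)^{2r}(1+\|B_m\|)^{2r}.
\]
By \eqref{shift} we have $\prod_m(1+\|B_m\|)\le e^{M\sqrt r}$, and by assumption $\E(1+\|X_m\|)^{2r}\le4^r$. Since $\E F=e_r(z)\ge z_k^r$, it follows that
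\[
\Gamma\le r\log N+C_kM\big(1+|\nu_k^{(M)}|\big).
\]
We insert this into \eqref{L1}, use \eqref{top} for both $\lambda$ and $z$, and divide by $2M$. This bounds $\E|\sum_{j\le r}(\mu_j^{(M)}-\nu_j^{(M)})|$ by the right-hand side of \eqref{edgebound}. The cases $r=k$ and $r=k-1$ together prove \eqref{edgebound}.

For $M=\infty$ and $\nu_k>-\infty$ the claim follows by Fatou's lemma. If $\nu_k=-\infty$, then $(\E\lambda_k^k)^{1/M}\le e_k(z)^{1/M}\to0$, and Markov's inequality gives $\mu_k=-\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bulk}]
By Fatou's lemma we may assume $M<\infty$. We omit the superscript $(M)$. For $y>0$ consider
\begin{equation}\label{Fy}
F_y=\det[y^MI_N+Y^*Y]=\sum_{r=0}^Ny^{M(N-r)}\|\wedge^rY\|_{\HS}^2 .
\end{equation}
We apply Theorem \ref{master} to $F_y$, with the $MN$ rows as groups, $k=1$, $d=MN$ and $R=1/\epsilon$. Let $x_{m,1},\ldots,x_{m,N}$ be the columns of $X_m$. Submultiplicativity of the Hilbert-Schmidt norm and Hadamard's inequality give
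\begin{equation}\label{Hadamard}
e_r(\lambda)\le\prod_{m=1}^Me_r\big(|x_{m,1}|^2,\ldots,|x_{m,N}|^2\big),\qquad
F_y\le\prod_{m,j}\big(y+|x_{m,j}|^2\big).
\end{equation}
For the shifted columns we use $y+|x+b|^2\le(1+y+2|x|^2)e^{2|b|^2}$. By \eqref{shift}, the independence of the columns and the inequality of arithmetic and geometric means, we get
\begin{equation}\label{Fplus}
\E F_y^+\le\big(e^2(3+y)\big)^{MN}.
\end{equation}
As $F_y\ge y^{MN}$, this shows $\Gamma\le MN(2+\log(1+3/y))$.

Put $y=e^{2t}$. Then $\frac1{2M}\log(y^M+\lambda_j)$ differs from $\max(t,\mu_j)$ by at most $1/M$, and likewise for $z_j$ and $\nu_j$. With $\eta=\omega(\epsilon)+1/M$ and
\[
f(t)=\frac1N\sum_{j=1}^N\big(\max(t,\nu_j)-\max(t,\mu_j)\big),
\]
inequality \eqref{L1} becomes
\begin{equation}\label{ft}
\E|f(t)|\le C\eta\,(1+\max(-t,0)),\qquad t\in\mathbb R .
\end{equation}

We also need a bound on the upper tails. For non-negative $a_i$ we have $e_j(a)\le(\sum_ia_i)^j/j!$. We combine this with $\lambda_j^j\le e_j(\lambda)$ and the first inequality in \eqref{Hadamard}, and likewise with $z_j^j\le e_j(z)$ and the expectation of that inequality. This gives
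\begin{equation}\label{tails}
e^{2\mu_j}\le\frac{eN\mathsf H}{j},\qquad e^{2\nu_j}\le\frac{eN}{j},\qquad\mathsf H=\frac1{MN}\sum_{m=1}^M\|X_m\|_{\HS}^2,
\end{equation}
where $\E\mathsf H\le1$.

Let $U(t)$ and $V(t)$ be the fractions of indices with $\mu_j\le t$ and $\nu_j\le t$, respectively. Both sequences are ordered, so the left-hand side of \eqref{bulkbound} equals $\E\int|U-V|e^t\,dt$. Since $f'=V-U$ almost everywhere, monotonicity gives for $0<h\le1$
\[
|U(t)-V(t)|\le\frac{|f(t+h)|+|f(t)|}{h}+\big(U(t+h)-U(t)\big)+\big(V(t+h)-V(t)\big).
\]
The integral of the last two terms against $e^t\,dt$ is $(1-e^{-h})N^{-1}\sum_j(e^{\mu_j}+e^{\nu_j})$, which has expectation at most $Ch$ by \eqref{tails}. We use this bound and \eqref{ft} for $t\le T$, where $T\ge0$. For $t>T$ we use $\E|U(t)-V(t)|\le2e^{1-2t}$, which also follows from \eqref{tails}. Altogether,
\[
\E\int|U-V|e^t\,dt\le C\left(\frac{\eta e^T}{h}+h+e^{-T}\right).
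\]
We have $\eta\le2$, and the choice $h=e^{-T}=(\eta/2)^{1/3}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{complex}]
Expanding in principal minors and using \eqref{CB}, we can write $\det[w^MI_N-Y]=\sum_Ic_I(w)\xi^I$, with degree at most one in each row of each factor. Here $c_\emptyset(w)=\det[w^MI_N-A_1\cdots A_M]$ is monic of degree $MN$, and the other $c_I$ have smaller degree. For $F=|\det[w^MI_N-Y]|^2$ we have $\E F=\sum_I|c_I(w)|^2$. Hence $\log\E F$ is subharmonic, depends only on the means and variances, and equals $2MN\log|w|+o(1)$ at infinity. This proves the first statement.

Take the groups, $d$ and $R$ as in the previous proof. The matrix inequality $(z-Y)^*(z-Y)\le2(|z|^2+Y^*Y)$ gives $F\le2^NF_{|w|^2}$, also after a shift. By \eqref{Fplus}, for $0<|w|\le\varrho$,
\[
\Gamma\le C_\varrho MN-\log|c_\emptyset(w)|^2 .
\]
The integral of $\log|w-a|$ over the disc $|w|\le\varrho$ is bounded below uniformly in $a\in\C$. Thus the integral of $\Gamma$ over this disc is at most $C_\varrho MN$. The theorem now follows from \eqref{L1} and the identity
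\[
\int f\,d\mathsf L-\int f\,d\overline{\mathsf L}=\frac1{4\pi MN}\int\Delta f(w)\,(\log F-\log\E F)\,d^2w .\qedhere
\]
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Large-$M$ limit for doubly stochastic profiles:\\ Proof of Theorem \ref{triangle}}

From now on the factors are centred, with a common doubly stochastic matrix of variances $S$. In particular $\epsilon\ge1/N$. Different minors of $X_m$ contain different monomials. As in \cite[Lemma 2.1]{AGN} they are therefore orthogonal, and
\begin{equation}\label{orth}
\E|\det(X_m)_{K,L}|^2=\per S_{K,L}.
\end{equation}
We use two known inequalities for permanents of $n\times n$ matrices. By Br\'egman's theorem \cite{Bregman}, a zero-one matrix with $W$ ones in every row has permanent at most $(W!)^{n/W}$. By Schrijver's inequality \cite{Schrijver}, in the form given by Gurvits \cite{Gurvits,GS}, a non-negative matrix $Q$ satisfies
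\begin{equation}\label{Bethe}
\per Q\ge\prod_{i,j:\,P_{ij}>0}\left(\frac{Q_{ij}}{P_{ij}}\right)^{P_{ij}}(1-P_{ij})^{1-P_{ij}}
\end{equation}
for every doubly stochastic matrix $P$.

\begin{prop}\label{annealed}
Let $0<y\le1$ and $M\ge2$. Define $F_y$ by \eqref{Fy}, and $F_y^+$ with $d=MN$ and $R=\epsilon^{-1/4}$. Then
\[
y-1\le\frac{\log\E F_y}{MN}\le\frac{\log\E F_y^+}{MN}\le y-1+C\epsilon^{1/4}+\frac1M .
\]
\end{prop}

\begin{proof}
By \eqref{CB} and \eqref{orth},
\[
\E F_y=\sum_{r=0}^Ny^{M(N-r)}\sum_{|K_0|=\ldots=|K_M|=r}\ \prod_{m=1}^M\per S_{K_{m-1},K_m}.
\]
The terms with $K_0=K_M$ add up to $\per(yI_{MN}+\mathcal S)$, where $\mathcal S$ has blocks $S$ in the positions $(m,m+1)$, taken modulo $M$, and zeros elsewhere. We apply \eqref{Bethe} with $P=yI_{MN}+(1-y)\mathcal S$. In each row the diagonal entry contributes $(1-y)^{1-y}$. As $(1-p)^{1-p}\ge e^{-p}$, the other entries of the row contribute at least $(1-y)^{-(1-y)}e^{y-1}$. This proves the lower bound.

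For the upper bound we first show that for every set $K$ of $q$ rows
\begin{equation}\label{birthday}
\sum_{|L|=q}\per S_{K,L}\le e^{N(\gamma-1)}\frac{N^{N-q}}{(N-q)!},\qquad\gamma=\frac{\log(eW)}{W},\quad W=\lfloor1/\epsilon\rfloor .
\end{equation}
Complete these rows of $S$ to a square matrix by $N-q$ rows with constant entries $1/N$. Its permanent is $(N-q)!\,N^{q-N}$ times the left-hand side of \eqref{birthday}. Each row is a probability vector with entries at most $1/W$, and hence a convex combination of uniform distributions on sets of $W$ elements. By multilinearity and Br\'egman's theorem the permanent is at most $W^{-N}(W!)^{N/W}\le e^{N(\gamma-1)}$. This gives \eqref{birthday}.

Now replace $X_m$ by $X_m+B_m$ in \eqref{CB} and insert the Laplace expansion
\[
\det(X+B)_{K,L}=\sum_{I\subset K,\ J\subset L,\ |I|=|J|}\pm\det B_{I,J}\,\det X_{K\setminus I,L\setminus J}
\]
for each factor. We collect the terms according to the sequence $(I_m,J_m)_{m\le M}$ and apply the Cauchy-Schwarz inequality to the sum over these sequences, with weights $x^{|I_1|+\ldots+|I_M|}$, where $x=\epsilon^{1/2}$. By \eqref{shift} the factor containing the $B_m$ is
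\[
\prod_{m=1}^M\sum_{|I|=|J|}x^{-|I|}|\det(B_m)_{I,J}|^2=\prod_{m=1}^M\det\big[I_N+x^{-1}B_m^*B_m\big]\le e^{\epsilon^{1/4}MN}.
\]
The other factor does not depend on the shift. For a fixed sequence $(I_m,J_m)$, different choices of $K_1,\ldots,K_{M-1}$ lead to orthogonal products of minors. By \eqref{orth} we obtain
\begin{equation}\label{transfer}
\E F_y^+\le e^{\epsilon^{1/4}MN}\sum_{r=0}^N\ \sum_{|K|=|L|=r}(T_r^M)_{K,L},
\end{equation}
where $T_r$ is the matrix with entries
\[
(T_r)_{K,L}=y^{N-r}\sum_{I\subset K,\ J\subset L,\ |I|=|J|}x^{|I|}\per S_{K\setminus I,L\setminus J}.
\]
To bound a row sum of $T_r$, we choose $\ell=|I|$, then $I$, then $L\setminus J$, and finally $J$. By \eqref{birthday},
\begin{align*}
\sum_L(T_r)_{K,L}&\le y^{N-r}e^{N(\gamma-1)}\sum_{\ell=0}^rx^\ell\binom r\ell\binom{N-r+\ell}{\ell}\frac{N^{N-r+\ell}}{(N-r+\ell)!}\\
&=e^{N(\gamma-1)}\frac{(Ny)^{N-r}}{(N-r)!}\sum_{\ell=0}^r\binom r\ell\frac{(Nx)^\ell}{\ell!}
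\le e^{N(\gamma-1+y+2\sqrt x)}.
\end{align*}
There are $2^N$ sets $K$ in \eqref{transfer}, and $\gamma+2\sqrt x\le C\epsilon^{1/4}$. This proves the upper bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{triangle}]
Since $S$ is stochastic, we have $\E\|Y\|_{\HS}^2=N$ and thus $\mu_1\le0$. We may therefore assume that $\epsilon$ is so small that $R=\epsilon^{-1/4}\ge100$. Proposition \ref{annealed} gives $\Gamma/d\le C\epsilon^{1/4}+1/M$. By \eqref{master2}, with the rows as groups,
\[
\left|\frac{\E\log F_y}{MN}-(y-1)\right|\le C\left(\epsilon+\frac1M\right)^{c},\qquad0<y\le1 .
\]
Put $y=e^t$. As $M\to\infty$, the variable $(MN)^{-1}\log F_y$ converges almost surely to
\[
g(t)=\frac1N\sum_{j=1}^N\max(t,2\mu_j).
\]
By \eqref{Hadamard} it lies between $t$ and $\log(y+\mathsf H)$, where $\E\mathsf H=1$. It is thus uniformly integrable, and the expectations converge too. For $t\ge0$ we have $g(t)=t$. Hence
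\[
\sup_{t\in\mathbb R}|g(t)-g_0(t)|\le\eta:=C\epsilon^c,\qquad
g_0(t)=\begin{cases}e^t-1,&t\le0,\\ t,&t>0.\end{cases}
\]
The function $g$ is convex and $g_0'$ has Lipschitz constant one. Comparing difference quotients with step $\sqrt\eta$, we see that both one-sided derivatives of $g$ are everywhere within $3\sqrt\eta$ of $g_0'$.

If $\mu_j>-\infty$, then $1-j/N$ lies between the one-sided derivatives of $g$ at $2\mu_j$, while $g_0'(2\mu_j)=e^{2\mu_j}$. If $\mu_j=-\infty$, then $1-j/N$ is a lower bound for these derivatives at every $t$, and we let $t\to-\infty$. In both cases $|e^{2\mu_j}-(1-j/N)|\le3\sqrt\eta$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
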